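\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title{\bfseries The Square-Root Cost of Causality in\\ Lipschitz-Certified Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedforward networks with spectrally normalised weights were recently shown to approximate every $1$-Lipschitz map. Lipschitz certificates are also built into recurrent and causal convolutional networks, but the approximation theorems for these models do not control the certified constant. This paper shows that certified universality fails for sequences, and determines by how much. There are causal $1$-Lipschitz maps on scalar sequences of length $T$ for which every sufficiently accurate causal network has certified constant at least $(1-o(1))\sqrt T$, while $\sqrt T$ always suffices. When the input dimension is unrestricted, the worst case is exactly $\sqrt T$ for every $T$. The lower bound allows any width, depth and state dimension. It covers products of spectral norms, LipSDP, and the quadratic dissipation inequalities used by recurrent equilibrium networks. The same asymptotic law holds for time-invariant filters, with the window length in place of $T$. Finally, we construct a single fading-memory filter of gain one that is not a uniform limit of such networks at any finite certified gain.
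\end{abstract}

\section{Introduction}

A bound on the Lipschitz constant of a network turns a prediction margin into a robustness radius. Since the exact constant is hard to compute, it is replaced by a certificate, such as the product of the spectral norms of the layers or the semidefinite bound LipSDP of \citet{fazlyab}. One would like to know whether the certificate excludes any function that has the desired Lipschitz constant. \citet{anil} left this question open for the spectral norm. After work by \citet{neumayer} and \citet{murari25}, it was resolved by \citet{goujon} and \citet{murari26}: spectrally normalised feedforward networks approximate every Euclidean $1$-Lipschitz map.

A model used for streaming prediction, system identification or control has a second constraint, which is that its output at time $t$ cannot depend on later inputs. Certified models of this kind include recurrent equilibrium networks \citep{revay}, robust recurrent deep networks \citep{barbara} and Lipschitz-bounded convolutional networks in state-space form \citep{pauli}. This paper asks whether certified causal networks approximate every causal $1$-Lipschitz map and, if not, how large the certified constant must be. To our knowledge, both questions have been open.

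We study the object that these certificates have in common. Each provides a Euclidean state whose squared increments store the part of an input perturbation that has not yet appeared at the output. For linear systems such a storage always exists, by the bounded real lemma \citep{willems}. We show that a nonlinear system may have none, even after an arbitrary embedding of its history into Hilbert space. The reason is that the trace of a quadratic form can be computed in any orthonormal basis. An output that uses up the storage along the edges of one fine lattice therefore lowers it, at coarser scales, on average along every other basis. The true Lipschitz constant has no such constraint.

Repeating this loss at many scales gives a sharp law. Let $\Gamma_p(T)$ be the certified constant needed to approximate all causal $1$-Lipschitz maps with $T$ inputs in $\R^p$. We prove that, for $T\ge2$,
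\[
T-7\sqrt{T\log T}\le\Gamma_1(T)^2\le T,
\qquad
\lim_{p\to\infty}\Gamma_p(T)=\sqrt T .
\]
The upper bound comes from certifying each of the $T$ outputs separately. In the worst case, therefore, none of the standard certificates improves asymptotically on that procedure.

The closest positive results for sequences are the universality theorems for fading-memory filters of \citet{boyd} and \citet{grigoryeva}, and the corresponding statement for recurrent equilibrium networks in \citet{revay}. These do not require the certified gain of the approximant to match the gain of the target. Our question also differs from the tightness of a certificate for given weights, studied by \citet{wang}. We fix only the function, and minimise over all causal networks that approximate it. The accounting in our lower bound, with one unit of squared length lost per scale, follows the pattern of the diamond-graph bound of \citet{newman}. The comparison of edges with diagonals in Hilbert space goes back to \citet{enflo}, and the use of fast oscillations to absorb length to \citet{nash}.

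Section~\ref{sec:setup} reduces the standard certificates to a single definition. Section~\ref{sec:closure} characterises the maps that certified networks approximate and proves the upper bound. Section~\ref{sec:loss} gives the multiscale inequality and a first separation, and Section~\ref{sec:sharp} obtains the sharp constant. Section~\ref{sec:filters} treats time-invariant filters, and Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\section{Setup}\label{sec:setup}

Fix a horizon $T$ and an input dimension $p$, and let $K=[-1,1]^p$. A map $F=(F_1,\dots,F_T)$ from $(\R^p)^T$, or from $K^T$, to $(\R^q)^T$ is \emph{causal} if $F_t(u)$ depends only on $u_{\le t}=(u_1,\dots,u_t)$. It is \emph{scalar} if $p=q=1$. Unmarked norms are Euclidean or Hilbert norms for vectors and spectral norms for matrices. Given two inputs $u,u'$, we write $\Delta f=f(u)-f(u')$. Logarithms are natural.

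\subsection{Quadratic Certificates}

\begin{definition}[Quadratic certificate]\label{def:cert}
A causal map $G$ has a \emph{quadratic certificate at level $\gamma\ge0$} if there are real Hilbert spaces $H_t$ and maps $h_t:K^t\to H_t$, with $h_0$ constant, such that
\begin{equation}\label{eq:cert}
\|\Delta h_t\|^2+\|\Delta G_t\|^2\le\|\Delta h_{t-1}\|^2+\gamma^2\|\Delta u_t\|^2
\end{equation}
for all $u,u'\in K^T$ and $1\le t\le T$.
\end{definition}

Summing \eqref{eq:cert} shows that $G$ and every $h_t$ are $\gamma$-Lipschitz. The recurrent models cited above are parameterised so that their state $\xi_t$ satisfies \eqref{eq:cert} with $h_t=P^{1/2}\xi_t$ for a positive semidefinite matrix $P$. The definition is more permissive, since the state may be infinite-dimensional and may be any time-varying function of the history.

Certificates for an unrolled network also have this form. A \emph{causal network} has hidden vectors $z_t=\sigma_t(v_t)$, where $v_t$ and the output $G_t$ are affine functions of $(u_{\le t},z_{\le t})$. We assume that these equations determine $z_t$ from $u_{\le t}$. Here $z_t$ collects the units of all layers at time $t$, so skip connections and equilibrium layers are allowed. Let $\bar v_t$ and $\bar G_t$ be the linear parts of the affine functions. We call $\gamma$ a \emph{multiplier bound} if there are quadratic forms $\Pi_t$ with
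\[
\Pi_t\bigl(v-v',\sigma_t(v)-\sigma_t(v')\bigr)\ge0,\qquad \Pi_t(v,0)\ge0
\qquad\text{for all }v,v',
\]
such that, with $u$ and $z$ treated as free variables,
\begin{equation}\label{eq:mult}
\sum_{t=1}^T\Bigl(\gamma^2\|u_t\|^2-\|\bar G_t\|^2-\Pi_t(\bar v_t,z_t)\Bigr)\ge0 .
\end{equation}
For activations with slopes in $[0,1]$, LipSDP with diagonal multipliers is the case $\Pi_t(v,z)=\sum_i\lambda_{t,i}z_i(v_i-z_i)$ with $\lambda_{t,i}\ge0$.

\begin{lemma}[Standard certificates are quadratic]\label{lem:standard}
A causal network with multiplier bound $\gamma$ has a quadratic certificate at level $\gamma$. For a layered network with block lower-triangular weights and $1$-Lipschitz activations acting within each time step, the product of the spectral norms is a multiplier bound.
\end{lemma}

\subsection{The Cost of Certification}

\begin{definition}[Certified gain]
For a causal map $F$ and $\varepsilon>0$, let $\gamma_\varepsilon(F)$ be the infimum of the levels of quadratic certificates of causal maps $G$ satisfying
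\[
\|G_t(u)-F_t(u)\|\le\varepsilon\qquad\text{for all }u\in K^T\text{ and all }t.
\]
Set $\gamma_*(F)=\sup_{\varepsilon>0}\gamma_\varepsilon(F)$. Let $\Gamma_p(T)$ be the supremum of $\gamma_*(F)$ over all $q$ and all causal $1$-Lipschitz maps $F:(\R^p)^T\to(\R^q)^T$.
\end{definition}

Certified universality is the statement $\Gamma_p(T)=1$. The target must be $1$-Lipschitz on the whole space, whereas the approximant needs a certificate only on the cube. Both conventions strengthen our lower bounds.

\section{Approximation by Certified Networks}\label{sec:closure}

We first check that $\gamma_*$ is attained by ordinary networks. Call a feedforward network \emph{normalised} if its weight matrices have spectral norm at most one and its activation is MaxMin, which sorts disjoint pairs of coordinates. We use the following theorem of \citet[Corollary~4.1]{murari26}: every $1$-Lipschitz map $\R^n\to\R^k$ is a uniform limit of normalised networks on each compact set. It is needed only for statement (iii) below, and none of the lower bounds depends on it.

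\begin{theorem}[Closure of certified networks]\label{thm:closure}
For a causal map $F$ on $K^T$ and $\gamma>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\gamma_*(F)\le\gamma$.
\item[(ii)] $F$ has a quadratic certificate at level $\gamma$.
\item[(iii)] $F$ is a uniform limit on $K^T$ of recurrent networks
$(\xi_t,G_t)=\mathcal C_t(\xi_{t-1},\gamma u_t)$, $\xi_0=0$, whose cells $\mathcal C_t$ are normalised networks.
\end{enumerate}
\end{theorem}

Thus the semidefinite certificates of Section~\ref{sec:setup} reach no map that spectral normalisation of a recurrent cell cannot reach.

\begin{proposition}[Separate certification]\label{prop:upper}
For all $p$ and $T$, $\Gamma_p(T)\le\sqrt T$.
\end{proposition}

\begin{proposition}[Approximation without a certificate]\label{prop:relu}
Every causal $1$-Lipschitz map on $(\R^p)^T$ is a uniform limit on $K^T$ of causal ReLU networks whose true Lipschitz constant is at most one.
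\end{proposition}

\begin{remark}[Source of the loss]
A loss requires causality, nonlinearity and certification together. If the network may look ahead, the feedforward theorem gives certified constant one. If $F$ is linear, Lemma~\ref{lem:standard} with no hidden units gives level one. If no certificate is required, Proposition~\ref{prop:relu} applies.
\end{remark}

\section{Loss of Storage across Scales}\label{sec:loss}

Our examples first read a vector $x\in\R^d$. Each later input selects a translate of a lattice, and the corresponding output is a function of $x$ that oscillates along the edges of that lattice. The lattices become coarser with time. A causal model must store $x$ before it learns which translates will be used.

Fix $d\ge2$, $N\ge1$, $\eta\in(0,1/2]$ and orthogonal $d\times d$ matrices $O_1,\dots,O_N$. Let $e_1,\dots,e_d$ be the standard basis.

\begin{definition}[Profiles and probes]\label{def:probe}
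Let $M\ge2$ be an integer. An \emph{$(M,\eta)$-profile} is a $\Z^d$-periodic function $\psi:\R^d\to\R$ such that, for each $i$,
\[
\bigl|\psi((l+1)e_i/M)-\psi(le_i/M)\bigr|=1/M
\]
for at least $(1-\eta)M$ indices $l\in\{0,\dots,M-1\}$. Choose positive scales satisfying
\begin{equation}\label{eq:scales}
r_N\le\frac{\eta}{6Nd^{3/2}},\qquad
s_j=\frac{r_j}{M},\qquad
r_j=\frac{\eta\,s_{j+1}}{32N\sqrt d}\quad(j<N).
\end{equation}
The \emph{probe} at stage $j$ with shift $a\in\R^d$ is
\[
\pi_{j,a}(x)=r_j\,\psi\bigl(O_j^\top x/r_j-a\bigr).
\]
\end{definition}

\begin{theorem}[One unit of storage per scale]\label{thm:loss}
Let $c>0$, $\gamma\ge0$, and let $\mathcal W$ be a set. For $1\le j\le N$, let $y_j$ and $g_j$ be functions on $[-1,1]^d\times\mathcal W^j$ with values in $\R$ and in a Hilbert space, respectively. Put $g_0(x)=\gamma x$. Assume the following.
\begin{enumerate}
\item[(A)] For all $j$, all fixed $w_1,\dots,w_j$ and any two values of $x$,
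\[
\|\Delta g_j\|^2+|\Delta y_j|^2\le\|\Delta g_{j-1}\|^2 .
\]
\item[(B)] For all $j$, all $w_1,\dots,w_{j-1}$ and all $a\in[0,1]^d$, there is $w_j$ such that
\[
|y_j(x,w_1,\dots,w_j)-c\,\pi_{j,a}(x)|\le\eta c s_j/2\qquad\text{for all }x\in[-1,1]^d.
\]
\end{enumerate}
Then $\gamma^2\ge(1-\eta)^5c^2N$.
\end{theorem}

The conclusion does not depend on the matrices $O_j$. We are therefore free to choose them so that the probes have a small joint Lipschitz constant.

\begin{lemma}[Incoherent bases]\label{lem:bases}
Define $\mu\in(0,1)$ by
\begin{equation}\label{eq:mu}
1-\mu^2=(Nd^2)^{-2/(d-1)}.
\end{equation}
There are orthogonal matrices $O_1,\dots,O_N$ such that $|\langle f,f'\rangle|\le\mu$ whenever $f$ and $f'$ are columns of $O_j$ and $O_k$ with $j\ne k$.
\end{lemma}

The simplest profile is $\psi(x)=\max_i\dist(x_i,\Z)$. The gradient of the $j$th probe is then a column of $O_j$, up to sign. For large $d$ these gradients are nearly orthogonal, which already gives an unbounded separation.

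\begin{theorem}[Separation at an explicit accuracy]\label{thm:accuracy}
There is a universal constant $C$ such that, for every $N\ge2$, some scalar causal $1$-Lipschitz map $F$, with horizon $20N^3(N+1)$ and outputs in $[-1,1]$, satisfies
\[
\gamma_\varepsilon(F)^2\ge N/128\qquad\text{for }\varepsilon=N^{-CN}.
\]
\end{theorem}

\section{The Sharp Cost of Causality}\label{sec:sharp}

To lose a unit of storage at almost every time step, we need $d$ much smaller than $N$. The gradients of the probes can then no longer be nearly orthogonal. We instead confine each probe to thin tubes around its lattice edges, and collapse those tubes onto the edges as the output is produced. A perturbation that contributes to one output is projected onto the edge direction, which reduces its contribution to all later outputs.

\begin{lemma}[Collapsing profile]\label{lem:tube}
Let $d\ge2$ and $\zeta\in(0,1/2]$. There are an integer $M\ge2$, an $(M,\zeta)$-profile $\psi$ and a $\Z^d$-periodic map $\phi:\R^d\to\R^d$ with the following properties. Both $\phi$ and $\psi$ are $2$-Lipschitz and bounded by one. At almost every $x$ there are an index $i$, a number $\theta\in[0,1]$ and a sign $\beta\in\{-1,1\}$ such that
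\[
\bigl\|D\phi(x)+\theta(I-e_ie_i^\top)\bigr\|\le\zeta,
\qquad
\|\nabla\psi(x)-\theta\beta e_i\|\le\zeta .
\]
\end{lemma}

\begin{theorem}[Lower bound with a small state]\label{thm:general}
Let $d\ge2$, $N\ge1$ and $\eta\in(0,1/2]$. There is a scalar causal $1$-Lipschitz map $F$, with horizon $d+N$ and outputs in $[-1,1]$, that is computed by a time-varying recursion with state in $\R^d$ and satisfies
\[
\gamma_*(F)^2\ge(1-\eta)^7\,N\,(Nd^2)^{-2/(d-1)} .
\]
The same bound is attained with horizon $N$, input dimension $d+1$ and real outputs.
\end{theorem}

We prove that $F$ is $1$-Lipschitz by a dissipation inequality of the same shape as \eqref{eq:cert}, but with a non-Euclidean norm on the state. The unit ball of this norm is a Euclidean ball with a spike along every direction used so far. Choosing $d$ now gives the main result.

\begin{theorem}[Square-root law]\label{thm:main}
For every $T\ge2$,
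\[
T-7\sqrt{T\log T}\le\Gamma_1(T)^2\le T,
\qquad
\lim_{p\to\infty}\Gamma_p(T)=\sqrt T .
\]
\end{theorem}

\begin{remark}[Short horizons and small states]
Universality fails at $T=2$ when the input dimension is large. For scalar sequences it fails at $T=14$, as the choice $d=10$, $N=4$ shows. Taking $d=4$ gives systems with four state variables whose certified approximants need gain $\Omega(T^{1/6})$, however many state variables they use.
\end{remark}

\section{Time-Invariant Filters}\label{sec:filters}

The maps above use a different rule at each time step. This can be avoided by reading the time from a marker in the input. A \emph{filter} $\mathcal F$ maps a real sequence to the sequence $f(u_t,u_{t-1},\dots)$, $t\ge1$, for a fixed real-valued function $f$, where $u_t=0$ for $t\le0$. It has \emph{window} $m$ if $f$ depends only on its first $m$ arguments. It has \emph{fading memory} if, on inputs in $[-1,1]$, it is a uniform limit of continuous filters with finite windows. Its \emph{gain} is the supremum of the Lipschitz constants of its restrictions to finite horizons. We likewise define $\gamma_\varepsilon(\mathcal F)$ and $\gamma_*(\mathcal F)$ as suprema over horizons.

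\begin{lemma}[Removing the clock]\label{lem:clock}
Let $F^{(1)},F^{(2)},\dots$ be a finite or infinite list of scalar causal $1$-Lipschitz maps, with horizons $T_n$ and outputs in $[-1,1]$. Let $\eta\in(0,1)$ and $\tau_n=\eta\,2^{-2n-3}T_n^{-2}$. There is a fading-memory filter $\mathcal F$ of gain at most one such that
\[
\gamma_{\tau_n\varepsilon/(1+\eta)}(\mathcal F)\ge\frac{\gamma_\varepsilon(F^{(n)})}{1+\eta}
\qquad\text{for all }n\text{ and all }\varepsilon>0 .
\]
If the list has one member, $\mathcal F$ has window $T_1+1$.
\end{lemma}

\begin{theorem}[Certified gain of filters]\label{thm:filters}
\leavevmode
\begin{enumerate}
\item[(i)] For $m\ge2$, the supremum of $\gamma_*(\mathcal F)^2$ over filters with window $m$ and gain at most one lies between $m-8\sqrt{m\log m}$ and $m$.
\item[(ii)] There are a fading-memory filter $\mathcal F$ of gain at most one and a constant $c>0$ such that, for all sufficiently small $\varepsilon$,
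\[
\gamma_\varepsilon(\mathcal F)^2\ge c\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .
\]
In particular, $\gamma_*(\mathcal F)=\infty$.
\end{enumerate}
\end{theorem}

The filter in (ii) falls within the classical universality theorems. Along every approximating sequence, however, the levels of the quadratic certificates tend to infinity.

\section{Discussion}\label{sec:discussion}

Certification costs nothing in the approximation of static maps, and it costs a factor of $(1-o(1))\sqrt T$ in the worst case for causal maps. A robustness radius obtained by dividing a margin by the certified constant shrinks by the same factor. Larger networks cannot remove the loss, and neither can better multipliers of the form \eqref{eq:mult}.

The results have two limitations. First, the lower bounds take effect at very small approximation errors, because each unit of storage is lost at a new spatial scale. This decides universality, but we do not know the optimal dependence on $\varepsilon$, or whether a gap polynomial in $T$ can occur at inverse-polynomial accuracy. Second, the bounds concern certificates that imply \eqref{eq:cert}. They do not cover a direct analytic bound on the Jacobian of a causal layer, or a storage based on a non-Euclidean norm or a state-dependent metric.

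The second limitation indicates what a universal architecture would need. The systems of Theorem~\ref{thm:general} have an essentially lossless storage in a normed space of small dimension. It remains open whether some tractable family of non-Euclidean storages certifies a dense set of causal $1$-Lipschitz maps.

\appendix
\section{Proofs}

We repeatedly use the following standard fact. A locally Lipschitz map between finite-dimensional normed spaces, defined on a convex domain, is $L$-Lipschitz if its derivative has operator norm at most $L$ almost everywhere.

\subsection{Proof of Lemma~\ref{lem:standard}}

Let $R_t$ be the sum of the first $t$ terms of \eqref{eq:mult}. It is a quadratic form in $(u_{\le t},z_{\le t})$. Extend any value of these variables by setting $u_k=0$ and $z_k=0$ for $k>t$. Each later term then equals $-\|\bar G_k\|^2-\Pi_k(\bar v_k,0)\le0$, so $R_t\ge R_T\ge0$. Hence $R_t=\|L_t(\cdot)\|^2$ for a linear map $L_t$.

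Put $h_0=0$ and $h_t(u)=L_t(u_{\le t},z_{\le t}(u))$. For two inputs, $\Delta v_t$ and $\Delta G_t$ are the linear parts evaluated at $(\Delta u,\Delta z)$. Therefore
\[
\|\Delta h_t\|^2-\|\Delta h_{t-1}\|^2
=\gamma^2\|\Delta u_t\|^2-\|\Delta G_t\|^2-\Pi_t(\Delta v_t,\Delta z_t).
\]
Since $\Pi_t(\Delta v_t,\Delta z_t)\ge0$, this gives \eqref{eq:cert}.

For the second statement, index layers by superscripts, so that $z^0=u$, $\bar v^{\,l}=W_{l-1}z^{l-1}$ for $1\le l\le L$, and $\bar G=W_Lz^L$. Let $\lambda_l=\prod_{k=l}^L\|W_k\|^2$, with $\lambda_{L+1}=1$. Take $\Pi_t=\sum_{l=1}^L\lambda_l(\|v^l_t\|^2-\|z^l_t\|^2)$, which has both required properties. With $\gamma^2=\lambda_0$, the left side of \eqref{eq:mult} equals
\[
\sum_{l=0}^L\bigl(\lambda_l\|z^l\|^2-\lambda_{l+1}\|W_lz^l\|^2\bigr)\ge0 .
\]

\subsection{Proof of Theorem~\ref{thm:closure}}

A normalised network is $1$-Lipschitz, so the networks in (iii) satisfy \eqref{eq:cert} with $h_t=\xi_t$. Thus (iii) implies (i).

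Assume (i). Choose maps $G^k\to F$ uniformly, with certificates $h^k_t$ at level $\gamma+1/k$, translated so that $h_t^k(0)=0$. Each $h^k_t$ is $(\gamma+1)$-Lipschitz. The kernels $\langle h^k_t(u),h^k_t(u')\rangle$ are therefore uniformly bounded and equicontinuous. By the Arzel\`a--Ascoli theorem they converge along a subsequence, for all $t$ simultaneously. Each limit is a positive semidefinite kernel, and hence equals $\langle h_t(u),h_t(u')\rangle$ for some Hilbert-valued map $h_t$. Passing to the limit in \eqref{eq:cert} gives (ii).

Assume (ii), with $h_0=0$, and let $K_0$ be a finite $\delta$-net of $K$. Identify the span of $h_t(K_0^t)$ with a Euclidean space. By \eqref{eq:cert}, the assignment
\[
(h_{t-1}(u),\gamma u_t)\longmapsto(h_t(u),F_t(u)),\qquad u\in K_0^t,
\]
is well defined and $1$-Lipschitz. Kirszbraun's theorem extends it to a $1$-Lipschitz map on the whole Euclidean space. The feedforward theorem then gives a normalised network $\mathcal C_t$ within $\delta$ of it on this finite set. Since $\mathcal C_t$ is $1$-Lipschitz, induction gives $\|(\xi_t,G_t)-(h_t,F_t)\|\le t\delta$ on $K_0^T$. Both $F$ and $G$ are $\gamma$-Lipschitz on $K^T$, so $\|G_t-F_t\|\le T\delta+2\gamma\sqrt T\delta$ there. Letting $\delta\to0$ gives (iii).

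\subsection{Proof of Proposition~\ref{prop:upper}}

If $F$ is causal and $1$-Lipschitz, then $\|\Delta F_t\|\le\|\Delta u_{\le t}\|$, as one sees by setting the later inputs to zero. Put $h_t=\sqrt{T-t}\,u_{\le t}$. Then
\[
\|\Delta h_t\|^2+\|\Delta F_t\|^2\le(T-t+1)\|\Delta u_{\le t}\|^2\le\|\Delta h_{t-1}\|^2+T\|\Delta u_t\|^2 .
\]

\subsection{Proof of Proposition~\ref{prop:relu}}

Convolution with a smooth, compactly supported probability density preserves causality and the Lipschitz bound. After convolving and rescaling the outputs, we may assume that $F$ is smooth and $(1-\delta)$-Lipschitz for some $\delta>0$.

Interpolate $F_t$ linearly on the standard triangulation of a cubic grid in $K^t$, in which each simplex is spanned by a monotone path along grid edges. Each partial derivative of the interpolant is a difference quotient along such an edge. Values and first derivatives therefore converge uniformly as the mesh tends to zero. For a fine mesh, the interpolants together form a causal $1$-Lipschitz map on $K^T$. Compose this map with coordinatewise clipping to $[-1,1]$. Each output coordinate at time $t$ is now a continuous piecewise affine function of $u_{\le t}$ with finitely many pieces, and every such function is a ReLU network \citep{arora}.

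\subsection{Proof of Theorem~\ref{thm:loss}}

By (A), every $g_j$ is $\gamma$-Lipschitz in $x$. We choose $w_1,\dots,w_N$ in turn and suppress them from the notation once they are fixed. For $1\le j\le N+1$, let
\[
b_j=\frac12-\frac{(j-1)\eta}{2Nd},\qquad Q_j=[-b_j,b_j]^d .
\]
Then $1\ge\vol Q_j\ge(1-\eta/d)^d\ge1-\eta$. By \eqref{eq:scales}, $b_j-b_{j+1}\ge3\sqrt d\,r_N$. Let $\mathcal B_j$ be the set of columns of $O_j$. Once $w_1,\dots,w_{j-1}$ are fixed, define
\[
E_j=\frac1d\sum_{f\in\mathcal B_j}\int_{Q_j}
\frac{\|g_{j-1}(x+s_jf)-g_{j-1}(x)\|^2}{s_j^2}\,dx .
\]
In particular, $E_1=\gamma^2$. Put $\kappa=(1-\eta)^3c^2$. Fix $j$, and write $r=r_j$, $s=s_j$ and $Q'=[-b_j+r,b_j-r]^d$. Note that $Q'\supseteq Q_{j+1}$.

\emph{Step 1: choosing the lattice.} For $v\in Q'$ and $f\in\mathcal B_j$, let
\[
A_f(v)=\frac1M\sum_{l=0}^{M-1}
\frac{\|g_{j-1}(v+(l+1)sf)-g_{j-1}(v+lsf)\|^2}{s^2}.
\]
For $a\in[0,1]^d$, let $\Lambda_a=rO_j(\Z^d+a)$ and
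\[
S(a)=\frac{r^d}{d}\sum_{v\in\Lambda_a\cap Q'}\ \sum_{f\in\mathcal B_j}\bigl(A_f(v)-\kappa\bigr).
\]
Averaging over $a$ turns the lattice sum into an integral. Since $Q'+lsf\subseteq Q_j$ for $0\le l<M$,
\[
\int_{[0,1]^d}S(a)\,da
=\frac1d\sum_{f\in\mathcal B_j}\int_{Q'}(A_f(v)-\kappa)\,dv
\le E_j-(1-\eta)\kappa .
\]
Fix $a$ with $S(a)\le E_j-(1-\eta)\kappa$, and take the $w_j$ that (B) provides for this shift. Causality is used here: $S$ depends only on $g_{j-1}$, which does not depend on $w_j$.

\emph{Step 2: the loss along an edge.} Let $v\in\Lambda_a\cap Q'$ and $f\in\mathcal B_j$. Divide the segment from $v$ to $v+rf$ into $M$ equal steps, and write $\Delta_l$ for the increment over step $l$. By periodicity and Definition~\ref{def:probe}, $|\Delta_l\pi_{j,a}|=s$ on at least $(1-\eta)M$ steps. On those steps, (B) gives $|\Delta_ly_j|\ge(1-\eta)cs$. By Cauchy--Schwarz and (A),
\[
\frac{\|g_j(v+rf)-g_j(v)\|^2}{r^2}
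\le\frac1M\sum_l\frac{\|\Delta_lg_j\|^2}{s^2}
\le A_f(v)-\frac1M\sum_l\frac{|\Delta_ly_j|^2}{s^2}
\le A_f(v)-\kappa .
\]
Summing over the edges gives
\begin{equation}\label{eq:edges}
0\le\frac{r^d}{d}\sum_{v\in\Lambda_a\cap Q'}\ \sum_{f\in\mathcal B_j}
\frac{\|g_j(v+rf)-g_j(v)\|^2}{r^2}\le E_j-(1-\eta)\kappa .
\end{equation}

\emph{Step 3: interpolation.} Suppose $j<N$. Let $U$ be the union of the closed cells of $\Lambda_a$ whose vertices all lie in $Q'$. Let $\tilde g$ be the function on $U$ that is multilinear on each cell, in the lattice coordinates, and agrees with $g_j$ at the vertices. It is continuous and takes values in a finite-dimensional space. Each of its values is a convex combination of the vertex values of one cell, so
\begin{equation}\label{eq:interp}
\|\tilde g-g_j\|\le\gamma r\sqrt d\qquad\text{on }U.
\end{equation}
On a cell, the derivative of $\tilde g$ in a direction $f\in\mathcal B_j$ is a convex combination of the difference quotients along the $2^{d-1}$ edges parallel to $f$. Each weight has mean $2^{1-d}$ over the cell, and each edge belongs to at most $2^{d-1}$ cells. Convexity of the squared norm and \eqref{eq:edges} therefore give
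\begin{equation}\label{eq:trace}
\frac1d\int_U\sum_{f\in\mathcal B_j}\|D\tilde g(x)f\|^2\,dx\le E_j-(1-\eta)\kappa .
\end{equation}

\emph{Step 4: changing the basis.} The sum in \eqref{eq:trace} is the trace of $D\tilde g^\top D\tilde g$, so it is unchanged when $\mathcal B_j$ is replaced by $\mathcal B_{j+1}$. Write $s'=s_{j+1}$. The set $U$ contains the centred cube of half-width $b_j-r-r\sqrt d\ge b_{j+1}+s'$. It thus contains every segment from $x\in Q_{j+1}$ to $x+s'f$ with $\|f\|=1$. Integrating the derivative along these segments, and using Cauchy--Schwarz and Fubini's theorem, we obtain
\[
\frac1d\sum_{f\in\mathcal B_{j+1}}\int_{Q_{j+1}}
\frac{\|\tilde g(x+s'f)-\tilde g(x)\|^2}{s'^2}\,dx\le E_j-(1-\eta)\kappa .
\]
Let $\alpha$ and $\tilde\alpha$ be the norms of the difference quotients of $g_j$ and $\tilde g$ over one such segment. Then $\alpha\le\gamma$, and \eqref{eq:interp} gives $\tilde\alpha\ge(\alpha-2\gamma r\sqrt d/s')_+$. Hence, by \eqref{eq:scales},
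\[
\tilde\alpha^2\ge\alpha^2-4\gamma^2r\sqrt d/s'\ge\alpha^2-\eta\gamma^2/N .
\]
It follows that $E_{j+1}\le E_j-(1-\eta)\kappa+\eta\gamma^2/N$.

Sum these inequalities over $j<N$ and apply \eqref{eq:edges} at $j=N$. This gives $N(1-\eta)\kappa\le(1+\eta)\gamma^2$. Since $1/(1+\eta)\ge1-\eta$, the theorem follows.

\subsection{Proof of Lemma~\ref{lem:bases}}

Let $f$ be uniform on the unit sphere and let $f'$ be a fixed unit vector. Then $1-\langle f,f'\rangle^2$ has the beta distribution with parameters $k=(d-1)/2$ and $1/2$. For $0<\rho<1$, a change of variable gives
\[
\mathbb P\{1-\langle f,f'\rangle^2<\rho\}
=\rho^k\,\frac{\int_0^1t^{k-1}(1-\rho t)^{-1/2}\,dt}{\int_0^1t^{k-1}(1-t)^{-1/2}\,dt}\le\rho^k .
\]
Thus $\mathbb P\{|\langle f,f'\rangle|>\mu\}\le1/(Nd^2)$. Given $O_1,\dots,O_{j-1}$ with $j\le N$, draw $O_j$ from Haar measure. There are $(j-1)d^2<Nd^2$ new pairs of columns, so with positive probability none of them violates the bound.

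\subsection{Proof of Theorem~\ref{thm:accuracy}}

Take $d=20N^3$, $\eta=1/2$, $M=2$ and $r_N=1/(12Nd^{3/2})$. The matrices of Lemma~\ref{lem:bases} have
\[
\mu^2\le\frac{2\log(Nd^2)}{d-1}\le\frac{12+14\log N}{20N^3-1}\le\frac1{N^2}.
\]
The function $\psi(x)=\max_i\dist(x_i,\Z)$ is a $1$-Lipschitz $(2,\eta)$-profile. For $x,w_1,\dots,w_N\in\R^d$, let $Y_j=\frac12\pi_{j,w_j}(x)$.

For fixed $w$ and almost every $x$, the gradient of $\pi_{j,w_j}$ is a column of $O_j$, up to sign. The Gram matrix of these $N$ gradients has norm at most $1+(N-1)\mu\le2$. For fixed $x$, the $j$th probe is $r_j$-Lipschitz in $w_j$. Hence
\[
\|\Delta Y\|\le\tfrac12\bigl(\sqrt2\,\|\Delta x\|+\|\Delta w\|\bigr)\le\bigl(\|\Delta x\|^2+\|\Delta w\|^2\bigr)^{1/2}.
\]
Let $F$ read $x,w_1,\dots,w_N$ one coordinate at a time. It outputs $Y_j$ at time $d(j+1)$ and zero at all other times. This map is causal and $1$-Lipschitz, and its outputs lie in $[-1,1]$.

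Suppose that $G$ is within $s_1/8$ of $F$ and has a certificate $h_t$ at level $\gamma$. Put $\mathcal W=[0,1]^d$, $g_j=h_{d(j+1)}$ and $y_j=G_{d(j+1)}$ for $j\ge1$. Consider two inputs that differ only in $x$. Summing \eqref{eq:cert} over the first $2d$ steps gives (A) for $j=1$, and summing over the steps that read $w_j$ gives (A) for $j>1$. Condition (B) holds with $c=1/2$ and $w_j=a$. Theorem~\ref{thm:loss} gives $\gamma^2\ge N/128$. Finally,
\[
s_1/8=\tfrac1{16}\,r_N\,(128N\sqrt d)^{-(N-1)}\ge N^{-CN}
\]
for a universal constant $C$.

\subsection{Proof of Lemma~\ref{lem:tube}}

Let $\rho=\zeta^2/16$, and let $M\ge16\zeta^{-2}\exp(2/\zeta)$ be even. Define
\[
\alpha(t)=\min\Bigl\{1,\Bigl(\frac8\zeta\dist(t,\Z)-1\Bigr)_+\Bigr\},
\qquad
\chi(t)=\min\Bigl\{1,\frac\zeta2\Bigl(\log\frac\rho t\Bigr)_+\Bigr\}\quad(t>0),
\]
with $\chi(0)=1$. The function $\alpha$ vanishes within distance $\zeta/8$ of $\Z$ and equals one at distance at least $\zeta/4$. The function $\chi$ vanishes on $[\rho,\infty)$ and equals one on $[0,\rho\exp(-2/\zeta)]$. Almost everywhere,
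\[
|\alpha'|\le8/\zeta,\qquad t|\chi'(t)|\le\zeta/2,\qquad|\chi'|\le(8/\zeta)\exp(2/\zeta).
\]
For each line $\ell=k+\R e_i$ with $k\in\Z^d$, let $i(\ell)=i$ and
\[
\nu_\ell(x)=(I-e_ie_i^\top)(x-k),\qquad\theta_\ell(x)=\alpha(x_i)\,\chi(\|\nu_\ell(x)\|).
\]
The supports of the $\theta_\ell$ form a locally finite family, and they are pairwise disjoint. For parallel lines, this holds because $2\rho<1$. For a line $\ell'$ in another direction, every point in the support of $\theta_{\ell'}$ has $\dist(x_i,\Z)\le\rho<\zeta/8$. Summing over distinct lines, set
\[
\phi(x)=-\sum_\ell\theta_\ell(x)\,\nu_\ell(x),
\qquad
\psi(x)=\sum_\ell\theta_\ell(x)\,\dist\bigl(x_{i(\ell)},\tfrac2M\Z\bigr).
\]
These functions are periodic and locally Lipschitz, with $\|\phi\|\le\rho$ and $|\psi|\le1/M$.

Outside the supports, the derivative estimates hold with $\theta=0$. On the support of $\theta_\ell$, the product rule gives, almost everywhere and for a suitable sign $\beta$,
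\[
\bigl\|D\phi+\theta_\ell(I-e_ie_i^\top)\bigr\|=\|\nu_\ell\|\,\|\nabla\theta_\ell\|\le\frac{8\rho}\zeta+\frac\zeta2=\zeta,
\]
\[
\|\nabla\psi-\theta_\ell\beta e_i\|\le\frac{\|\nabla\theta_\ell\|}{M}\le\frac{16\exp(2/\zeta)}{\zeta M}\le\zeta .
\]
In particular, both functions are $2$-Lipschitz.

For $t\in[\zeta/4,1-\zeta/4]$, we have $\psi(te_i)=\dist(t,\frac2M\Z)$. At least $(1-\zeta/2)M-2\ge(1-\zeta)M$ of the intervals $[l/M,(l+1)/M]$ lie in this range. Hence $\psi$ is an $(M,\zeta)$-profile.

\subsection{Proof of Theorem~\ref{thm:general}}

\emph{Step 1: the recursion.} Take $\mu$ and $O_1,\dots,O_N$ from Lemma~\ref{lem:bases}. Put
\[
c_0=\sqrt{1-\mu^2},\qquad c=(1-\eta)c_0,\qquad\zeta=\frac{\eta\mu}{3N},
\]
and take $M,\phi,\psi$ from Lemma~\ref{lem:tube}. Since $\zeta\le\eta$, the function $\psi$ is an $(M,\eta)$-profile. Let $\omega:\R\to[0,1]^d$ be an $L$-Lipschitz curve such that every point of $[0,1]^d$ is within $\eta/(16M)$ of $\omega([-1,1])$. A polygonal path through a finite net will do. Choose scales satisfying \eqref{eq:scales} and $4Lr_N\le\zeta$.

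For $x\in\R^d$ and $w\in\R^N$, set $x^0=x$ and
\[
k^j=\frac{O_j^\top x^{j-1}}{r_j}-\omega(w_j),\qquad
x^j=x^{j-1}+r_jO_j\phi(k^j),\qquad
\tilde Y_j=c_0r_j\psi(k^j).
\]
Let $Y_j=(1-\eta)\tilde Y_j$. This output lies in $[-1,1]$ and depends only on $x,w_1,\dots,w_j$.

\emph{Step 2: a non-Euclidean storage.} Let $\|\cdot\|_{(j)}$ be the norm whose unit ball is the convex hull of the Euclidean unit ball and the points $\pm f/\mu$, where $f$ ranges over the columns of $O_1,\dots,O_j$. Then $\|\cdot\|_{(0)}$ is Euclidean, and
\[
\mu\|v\|\le\|v\|_{(j)}\le\|v\|_{(j-1)}\le\|v\| .
\]
Let $f$ be a column of $O_j$. By construction, $\|f\|_{(j)}\le\mu$. By Lemma~\ref{lem:bases}, the functional $\langle f,\cdot\rangle$ is bounded by one on all generators of the unit ball of $\|\cdot\|_{(j-1)}$. Hence $|\langle f,v\rangle|\le\|v\|_{(j-1)}$.

Equip $\R^d\times\R$ with the norm $[v,t]_j=(\|v\|_{(j)}^2+t^2)^{1/2}$. Since $\mu^2+c_0^2=1$,
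\begin{equation}\label{eq:two}
[v,0]_j\le\|v\|_{(j-1)},\qquad
\bigl[\langle f,v\rangle f,\ \pm c_0\langle f,v\rangle\bigr]_j\le\|v\|_{(j-1)} .
\end{equation}

\emph{Step 3: the Lipschitz constant.} Fix $w_j$. By Lemma~\ref{lem:tube}, at almost every point the derivative of $x^{j-1}\mapsto(x^j,\tilde Y_j)$ sends $v$ to
\[
(1-\theta)\,(v,0)+\theta\,\bigl(\langle f,v\rangle f,\ \beta c_0\langle f,v\rangle\bigr)+Rv,
\]
where $f=O_je_i$ and $\|R\|\le2\zeta$. By \eqref{eq:two} and the triangle inequality, this vector has $[\cdot]_j$-norm at most $(1+2\zeta/\mu)\|v\|_{(j-1)}$. For fixed $x^{j-1}$, the map $w_j\mapsto(x^j,\tilde Y_j)$ has Lipschitz constant at most $4Lr_j\le\zeta$. Therefore
\[
[\Delta x^j,\Delta\tilde Y_j]_j
\le\Bigl(1+\frac{2\zeta}\mu\Bigr)\|\Delta x^{j-1}\|_{(j-1)}+\zeta|\Delta w_j|
\le\Bigl(1+\frac\eta N\Bigr)\bigl(\|\Delta x^{j-1}\|_{(j-1)}^2+|\Delta w_j|^2\bigr)^{1/2}.
\]
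The quantities $V_j=\|\Delta x^j\|_{(j)}^2+\sum_{l\le j}|\Delta\tilde Y_l|^2$ thus satisfy $V_j\le(1+\eta/N)^2(V_{j-1}+|\Delta w_j|^2)$. Iterating gives
\[
\|\Delta\tilde Y\|^2\le\exp(2\eta)\bigl(\|\Delta x\|^2+\|\Delta w\|^2\bigr).
\]
Since $(1-\eta)\exp(\eta)\le1$, the map $(x,w)\mapsto Y$ is $1$-Lipschitz.

\emph{Step 4: comparison with the probes.} By \eqref{eq:scales}, for $j\ge2$,
\[
\|x^{j-1}-x\|\le\sum_{l<j}r_l\le2r_{j-1}\le\eta s_j/16 ,
\]
and for $j=1$ the left side is zero. Given $a\in[0,1]^d$, choose $w_j\in[-1,1]$ with $\|\omega(w_j)-a\|\le\eta/(16M)$. Since $\psi$ is $2$-Lipschitz,
\begin{equation}\label{eq:close}
|Y_j-c\,\pi_{j,a}(x)|\le2c\bigl(\|x^{j-1}-x\|+r_j\|\omega(w_j)-a\|\bigr)\le\eta cs_j/4 .
\end{equation}
This holds for all $x$ and all $w_1,\dots,w_{j-1}$.

\emph{Step 5: the lower bound.} The scalar map $F$ loads $x$ into its state during the first $d$ steps, with output zero. At time $d+j$ it reads $w_j$ and outputs $Y_j$. Suppose that $G$ is within $\eta cs_1/4$ of $F$ and has a certificate $h_t$ at level $\gamma$. Put $\mathcal W=[-1,1]$, $g_j=h_{d+j}$ and $y_j=G_{d+j}$ for $j\ge1$. Since $\|\Delta h_d\|\le\gamma\|\Delta x\|$, inequality \eqref{eq:cert} gives (A). Inequality \eqref{eq:close} gives (B). By Theorem~\ref{thm:loss} and \eqref{eq:mu},
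\[
\gamma^2\ge(1-\eta)^5c^2N=(1-\eta)^7N(Nd^2)^{-2/(d-1)} .
\]
For input dimension $d+1$, let $u_1=(x,w_1)$, let $w_j$ be the last coordinate of $u_j$ for $j>1$, and put $F_j=Y_j$. Fix the unused coordinates at zero and apply the same argument with $g_j=h_j$ and $y_j=G_j$.

\subsection{Proof of Theorem~\ref{thm:main}}

The upper bounds are Proposition~\ref{prop:upper}. For the scalar lower bound, put $d=1+\lceil\sqrt{6T\log T}\,\rceil$. If $d\ge T$, the claimed lower bound is negative and there is nothing to prove. Otherwise take $N=T-d$ in Theorem~\ref{thm:general} and let $\eta\to0$. Since $Nd^2\le T^3$,
\[
\Gamma_1(T)^2\ge(T-d)\Bigl(1-\frac{6\log T}{d-1}\Bigr)
\ge T-2\sqrt{6T\log T}-2\ge T-7\sqrt{T\log T}.
\]
For $p\ge3$, the last statement of Theorem~\ref{thm:general}, with $d=p-1$ and $N=T$, gives
\[
\Gamma_p(T)^2\ge T\bigl(T(p-1)^2\bigr)^{-2/(p-2)} .
\]
The right side tends to $T$ as $p\to\infty$.

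\subsection{Proof of Lemma~\ref{lem:clock}}

The intervals $I_n=(\frac12+2^{-n-1},\frac12+2^{-n})$ are disjoint. Let $m_n$ be the midpoint of $I_n$, and let $\chi_n$ be the tent function that equals one at $m_n$ and vanishes outside $I_n$. Its Lipschitz constant is $2^{n+2}$. Let $\chi_0(s)=\min\{1,(2-4s)_+\}$. For $1\le k\le\min\{T_n,t-1\}$, define
\[
A^n_{t,k}=\min\{\chi_n(u_{t-k}),\chi_0(u_{t-k+1}),\dots,\chi_0(u_t)\},
\qquad
B^n_{t,k}=\tau_nF^{(n)}_k\Bigl(\frac{u_{t-k+1}}{\tau_n},\dots,\frac{u_t}{\tau_n}\Bigr).
\]
Set $Z_t=\sum_{n,k}A^n_{t,k}B^n_{t,k}$ and $\mathcal F=Z/(1+\eta)$. Terms with $k\ge t$ would vanish because $\chi_n(0)=0$, so this is a filter.

If $A^n_{t,k}\ne0$, then $t-k$ is the last time up to $t$ at which the input exceeds $1/2$, and $u_{t-k}\in I_n$. At most one term of $Z_t$ is therefore nonzero. The terms with a given $n$ are continuous, have window $T_n+1$ and are bounded by $\tau_n$. This proves the statements about memory.

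To bound the gain, it suffices to consider a finite horizon and finitely many $n$, since Lipschitz bounds pass to pointwise limits. At almost every input, the derivative of $Z_t$ in a direction $v$ is
\[
\sum_{n,k}A^n_{t,k}\,DB^n_{t,k}v+\sum_{n,k}B^n_{t,k}\,DA^n_{t,k}v .
\]
Consider the first sum. For each time $b$ with $u_b\in I_n$, the times $b+k$ at which $A^n_{b+k,k}\ne0$ form an interval beginning at $b+1$, possibly empty. These intervals are disjoint for different $b$. On each one, the first sum is obtained by applying the derivative of a rescaled initial segment of $F^{(n)}$ to the entries of $v$ in that interval, and then multiplying by numbers in $[0,1]$. As a sequence in $t$, the first sum thus has norm at most $\|v\|$.

For the second sum, $|DA^n_{t,k}v|\le2^{n+2}\max_{0\le i\le k}|v_{t-i}|$. As a sequence in $t$, this has norm at most $2^{n+2}\sqrt{k+1}\,\|v\|\le2^{n+3}T_n\|v\|$. The second sum therefore has norm at most
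\[
\sum_n2^{n+3}T_n^2\tau_n\|v\|\le\eta\|v\| .
\]
Hence $\mathcal F$ has gain at most one.

Finally, take the input $(m_n,\tau_nv)$ with $v\in[-1,1]^{T_n}$. Since $\tau_n\le1/4$, we have $Z_{k+1}=\tau_nF^{(n)}_k(v)$. Suppose that $G$ is within $\tau_n\varepsilon/(1+\eta)$ of $\mathcal F$ on horizon $T_n+1$ and has a certificate $h_t$ at level $\gamma$. Then
\[
v\longmapsto\Bigl(\frac{1+\eta}{\tau_n}\,G_{k+1}(m_n,\tau_nv)\Bigr)_{k=1}^{T_n}
\]
is within $\varepsilon$ of $F^{(n)}$. The states $\frac{1+\eta}{\tau_n}h_{k+1}(m_n,\tau_nv)$, $k\ge0$, certify it at level $(1+\eta)\gamma$, which proves the inequality.

\subsection{Proof of Theorem~\ref{thm:filters}}

(i) If the gain is at most one, the window function $f:\R^m\to\R$ is $1$-Lipschitz. Put $h_t=(\sqrt{m-1-k}\,u_{t-k})_{k=0}^{m-2}$. Then
\[
\|\Delta h_t\|^2+|\Delta\mathcal F_t|^2\le\sum_{k=0}^{m-1}(m-k)|\Delta u_{t-k}|^2=\|\Delta h_{t-1}\|^2+m|\Delta u_t|^2,
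\]
which gives the upper bound. The lower bound is trivial when it is negative. Otherwise, apply Lemma~\ref{lem:clock} to each scalar map used in the proof of Theorem~\ref{thm:main} with $T=m-1$, and let $\eta\to0$. The supremum is at least $m-1-7\sqrt{m\log m}\ge m-8\sqrt{m\log m}$.

(ii) Apply Lemma~\ref{lem:clock} with $\eta=1/2$, taking $F^{(n)}$ to be the map of Theorem~\ref{thm:accuracy} with $N=n+1$. Since $T_n$ is polynomial in $N$, there is a universal constant $C'$ such that
\[
\gamma_\varepsilon(\mathcal F)^2\ge N/288\qquad\text{whenever }N\ge2\text{ and }\varepsilon\le N^{-C'N}.
\]
For small $\varepsilon$, the largest admissible $N$ is at least a constant multiple of $\log(1/\varepsilon)/\log\log(1/\varepsilon)$.

\end{document}
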